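\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Thompson sampling with Dirichlet process priors:\\ The exact price of statistical robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the frequentist regret of Thompson sampling under the Dirichlet process, the standard nonparametric prior. Earlier frequentist guarantees require the rewards and the base measure to share a known upper bound. We show that the algorithm is consistent over \emph{all} finite-variance reward distributions if and only if the right tail of the base measure is unbounded and has finite moments of every order. No Dirichlet process prior is consistent under a moment condition of order below two. We also find the exact first-order asymptotics of the regret. With a Gaussian base measure of variance $\sigma^2$, every suboptimal arm contributes $(1+o(1))\,\sigma(\frac23\log n)^{3/2}$ over $n$ rounds, \emph{whatever its gap and distribution}, provided that third moments are finite. Thinner base measures bring the regret on bounded instances arbitrarily close to logarithmic. With a slowly growing clipping level, our formula holds on every instance with finite means.
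\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) problem, a learner repeatedly pulls one of several arms and receives a reward from that arm's unknown distribution. Its \emph{regret} is the expected reward lost by not always pulling the best arm. Thompson sampling \cite{thompson} is the oldest algorithm for this problem. It puts a prior on the distribution of each arm, draws one distribution from each posterior, and pulls the arm whose draw has the largest mean.

Most of its frequentist theory concerns priors on a parametric family that contains the truth. A Bayesian who does not trust any such family would normally use the Dirichlet process \cite{ferguson}, which is specified by a mass $\alpha$ and a base measure $G$. If no bound on the rewards is known, the natural base measure is unbounded, for example Gaussian. This leads to a basic question.
\begin{quote}
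\emph{For which Dirichlet process priors is Thompson sampling consistent when no bound on the rewards is known, and what is its regret?}
\end{quote}
Here consistency means regret smaller than every power of the horizon. To our knowledge, the question has been open even for a Gaussian base measure and Bernoulli arms.

We answer it with an idea of Ashutosh, Nair, Kagrecha and Jagannathan \cite{ashutosh}. They observe that a rare and very large reward, which we call a \emph{jackpot}, can make any arm optimal at an arbitrarily small cost in relative entropy. An algorithm that knows no bound on the rewards must therefore rule out ever larger jackpots, and cannot have logarithmic regret. Their algorithms do this by inflating confidence bounds with a slowly growing function. We show that a Dirichlet process posterior does it unaided. Its optimistic draws contain such jackpots, and the tail of $G$ sets the rate at which they grow.

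\textbf{Our contributions:} We associate a function $\Psi$ with each prior whose base measure is unbounded above, and prove two groups of results.

First, we prove lower bounds. If $G$ is bounded above, the regret is linear on some bounded instance. Otherwise, an arm with gap $\Delta>0$ contributes at least $(1-o(1))\Psi(n\Delta)$ to the regret, on every instance with finite means. We also show that an optimal arm with infinite variance can cause polynomial regret, whatever the Dirichlet process prior.

Second, we prove the matching upper bound. If the arms have finite moments of order $p\ge2$, then
\[
R_n=(1+o(1))\sum_{i:\Delta_i>0}\Psi(n\Delta_i)+o\big((\log n)^{p/(p-1)}\big).
\]
This gives a necessary and sufficient condition on the prior for consistency. It also gives the exact regret for standard base measures. Each suboptimal arm costs $\sigma(\frac23\log n)^{3/2}$ under a Gaussian base measure of variance $\sigma^2$, and $\frac\tau4(\log n)^2$ under an exponential one of mean $\tau$. These results concern unmodified Thompson sampling. Slowly clipping the rewards removes the last term and requires only finite means.

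\textbf{Related literature:} Thompson sampling is asymptotically optimal for Bernoulli arms \cite{kaufmann,agrawal}. For Gaussian arms of unknown variance, its consistency depends on the prior \cite{honda14}. Dirichlet process priors were brought to bandits by Clayton and Berry \cite{clayton}. Vashishtha and Maillard \cite{vashishtha} study the algorithm considered here and bound its \emph{Bayesian} regret.

The closest frequentist results are the following. Riou and Honda \cite{riou} prove asymptotic optimality for rewards in $[0,1]$ in the case $\alpha=1$, $G=\delta_1$. A recent preprint \cite{bmdpps} proves logarithmic regret for bounded rewards and base measures on $[0,1]$ that charge every neighbourhood of $1$, and explains why that endpoint matters. Baudry, Saux and Maillard \cite{baudry21} treat unbounded light-tailed rewards. They obtain regret $O(\log n\log\log n)$ by replacing the prior with a data-dependent bonus and comparing arms in pairs. Baudry, Suzuki and Honda \cite{baudry23} adapt Dirichlet sampling to a known moment bound. Neither of these last two methods is posterior sampling under a fixed Dirichlet process. For unknown scales outside the Bayesian setting, see also \cite{hadiji,gupta}.

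Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:examples} evaluates them for standard base measures. All proofs are in the appendices.

\section{Model and Preliminaries}\label{sec:model}

We first describe the distributions and priors under study, and then the algorithm.

\subsection{Preliminaries}

\begin{itemize}
\item $\B$ is the class of all distributions on $\R$ with bounded support.
\item $\LL^p$, for $p\ge1$, is the class of distributions with a finite absolute moment of order $p$. No bound on this moment is assumed.
\item A prior is specified by $\alpha>0$ and a base measure $G\in\LL^1$. We write $b\in(-\infty,\infty]$ for the supremum of the support of $G$, and $\Lambda(x)=-\log G([x,\infty))$.
\item $\xi$ is the gamma process with shape $\alpha G$. This random measure takes independent values on disjoint sets, and $\xi(A)$ has the gamma law with shape $\alpha G(A)$ and scale one. We put
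\[
W=\xi(\R),\qquad Z=\int x\,\xi(dx).
\]
Both are integrable. The Dirichlet process $\mathrm{DP}(\alpha G)$ is the law of $\xi/W$.
\end{itemize}

After observations $X_1,\dots,X_s$, the posterior is $\mathrm{DP}(\alpha G+\sum_j\delta_{X_j})$ \cite{ferguson}. We use this formula for all data sequences. The mean of a posterior draw therefore has the law of
\begin{equation}\label{eq:draw}
\frac{Z+\sum_{j\le s}E_jX_j}{W+\sum_{j\le s}E_j},
\end{equation}
where the $E_j$ are independent standard exponential variables, independent of $(Z,W)$.

\begin{definition}
Suppose that $b=\infty$. Let
\[
q(z)=\PP(Z>z),\qquad \Phi(y)=\int_0^y\frac{dz}{q(z)}\quad(y\ge0).
\]
The \emph{scaling function} of the prior is the inverse function $\Psi=\Phi^{-1}$.
\end{definition}

Lemma~\ref{lem:jackpot} shows that $q>0$. The function $\Phi$ is increasing and convex with $\Phi(0)=0$. Hence $\Psi$ is increasing, concave and unbounded, and $\Psi(cx)/\Psi(x)$ lies between $\min(1,c)$ and $\max(1,c)$ for $c,x>0$.

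\subsection{Problem formulation}

There are $k\ge2$ arms. An instance is a vector $\nu=(\nu_1,\dots,\nu_k)\in(\LL^1)^k$. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu^*-\mu_i$, where $\mu^*=\max_i\mu_i$. Let $I_t$ be the arm pulled in round $t$, and let $T_i(n)$ count the pulls of arm $i$ in the first $n$ rounds. The regret is
\[
R_n=\sum_{i=1}^k\Delta_i\,\E[T_i(n)].
\]
The instance is fixed in this expectation and is not drawn from the prior. An algorithm is \emph{consistent} over a class $\mathcal M$ if $R_n=o(n^a)$ for all $a>0$ and all $\nu\in\mathcal M^k$. Following \cite{ashutosh}, we use the term \emph{statistical robustness} for consistency over a class, such as $\B$ or $\LL^2$, that imposes no known bound.

We study Algorithm~\ref{alg:dpts}, which we call DP-TS. It does not know the horizon and has no forced exploration.

\begin{algorithm}[t]
\caption{DP-TS}\label{alg:dpts}
\textbf{Input} $k$ arms, mass $\alpha$, base measure $G$
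\begin{algorithmic}
\For{$t=1,2,\dots$}
\State For each arm $i$, independently draw $\theta_i(t)$ from \eqref{eq:draw}, using its $T_i(t-1)$ observed rewards
\State Pull an arm $I_t$ with the largest $\theta_i(t)$, breaking ties uniformly at random
\State Record the reward
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Impossibility results for Dirichlet process priors}\label{sec:lower}

Theorem~1 of \cite{ashutosh} shows that an algorithm consistent over $\B$ has $R_n/\log n\to\infty$ on every bounded instance with a suboptimal arm. Our first result identifies the rate that each prior forces.

\begin{theorem}\label{thm:lower}
Consider DP-TS with any $\alpha>0$ and $G\in\LL^1$.
\begin{enumerate}
\item[(a)] If $b<\infty$, there is an instance with deterministic rewards on which $\liminf_n R_n/n>0$.
\item[(b)] If $b=\infty$, then $\Psi(n)/\log n\to\infty$. Moreover, for every $\nu\in(\LL^1)^k$ and every suboptimal arm $i$,
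\[
\liminf_{n\to\infty}\frac{\Delta_i\,\E[T_i(n)]}{\Psi(n\Delta_i)}\ge1.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The idea behind (b) is as follows. After $s$ pulls of arm $i$, the numerator of \eqref{eq:draw} falls short of $\mu^*$ times the denominator by about $s\Delta_i$. The prior term $Z$ covers this deficit with probability $q(s\Delta_i)$. It can do so by putting posterior weight about $\Delta_i/x$ on a jackpot of size $x$, which has probability roughly $\exp(-s\Delta_i/x-\Lambda(x))$. This is the perturbation used in the lower bound of \cite{ashutosh}. Since $x$ is unrestricted, $q$ decays more slowly than every exponential. Reaching $m$ pulls takes at most about $\sum_{s<m}1/q(s\Delta_i)\approx\Phi(m\Delta_i)/\Delta_i$ rounds. Setting this equal to $n$ gives $m\Delta_i=\Psi(n\Delta_i)$.

Extreme observations are a second source of regret.

\begin{theorem}\label{thm:heavy}
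Consider DP-TS with $b=\infty$.
\begin{enumerate}
\item[(a)] For each $\gamma\in(1,2)$, there is an instance with finite moments of all orders below $\gamma$ on which $\liminf_n R_n/n^{2-\gamma}>0$.
\item[(b)] Let $\gamma>1$ and $\nu\in(\LL^1)^k$. If a suboptimal arm $i$ has $\liminf_{x\to\infty}x^\gamma\nu_i((x,\infty))>0$, then $R_n\ge(\log n)^{\gamma/(\gamma-1)-o(1)}$.
\end{enumerate}
\end{theorem}

In (a), one very negative reward makes the optimal arm lose a constant fraction of the later rounds. In (b), the largest observed reward of a suboptimal arm acts as a jackpot. The proof is also in Appendix~\ref{app:lower}.

\section{Statistically robust Thompson sampling}\label{sec:upper}

We now show that Theorem~\ref{thm:lower}(b) is tight. We first treat DP-TS itself on finite-variance instances, and then a clipped version on arbitrary instances.

\subsection{Thompson sampling for finite-variance instances}

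\begin{theorem}\label{thm:upper}
Consider DP-TS with $b=\infty$ on an instance $\nu\in(\LL^2)^k$. Let $i$ be a suboptimal arm, let $X\sim\nu_i$, and let $x_n\to\infty$. For every $\delta>0$ there is a constant $C$ such that, for all large $n$,
\begin{equation}\label{eq:upper}
\Delta_i\,\E[T_i(n)]\le(1+\delta)\Psi(n\Delta_i)+Cx_n\log n+C(\log n)^2\,\E\big[X^2\one\{X>x_n\}\big].
\end{equation}
Consequently, if $\nu\in(\LL^p)^k$ with $p\ge2$, then
\begin{equation}\label{eq:main}
R_n=(1+o(1))\sum_{i:\Delta_i>0}\Psi(n\Delta_i)+o\big((\log n)^{p/(p-1)}\big).
\end{equation}
If $\nu\in\B^k$, the last term in \eqref{eq:main} can be omitted.
\end{theorem}

\begin{corollary}\label{cor:criterion}
For DP-TS with $\alpha>0$ and $G\in\LL^1$, the following are equivalent:
\begin{enumerate}
\item[(i)] it is consistent over $\B$;
\item[(ii)] it is consistent over $\LL^2$;
\item[(iii)] $b=\infty$ and $\int_0^\infty x^r\,G(dx)<\infty$ for every $r>0$.
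\end{enumerate}
For $1\le p<2$, no choice of $\alpha$ and $G$ makes it consistent over $\LL^p$.
\end{corollary}

We draw three conclusions.
\begin{itemize}
\item The base measure need not match the location, scale or tails of the rewards. A standard Gaussian base measure gives consistency on every finite-variance instance.
\item The exponent $p/(p-1)$ in \eqref{eq:main} cannot be lowered in general, by Theorem~\ref{thm:heavy}(b).
\item If the arms have exponentially decaying tails, take $x_n$ to be a large multiple of $\log\log n$. This gives $R_n=O(\Psi(n)+\log n\log\log n)$. With a thin enough base measure (Theorem~\ref{thm:examples}(c)), exact posterior sampling thus attains the rate of \cite{baudry21}.
\end{itemize}

The main step in the proof, given in Appendix~\ref{app:upper}, concerns the optimal arm. We show that, in expectation, only finitely many rounds have all their draws below a fixed level $y<\mu^*$. Exponential concentration is not available under a second moment condition. We instead bound the posterior probability of a good draw from below, with a loss that does not depend on the sample size (Lemma~\ref{lem:anti}).

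\subsection{Clipped Thompson sampling for arbitrary instances}

The obstacles in Theorem~\ref{thm:heavy} come from individual extreme rewards. They can be removed by a slowly growing truncation, the device used for heavy tails in \cite{ashutosh}. Let $b=\infty$, and fix a nondecreasing unbounded function $g$ with
\begin{equation}\label{eq:g}
1\le g(s)\le s^{1/10}\quad(s\ge1),\qquad g(n)=o\big(\Psi(n)/\log n\big).
\end{equation}
Such a function exists by Theorem~\ref{thm:lower}(b), and it depends only on the prior. \emph{Clipped DP-TS} is Algorithm~\ref{alg:dpts}, except that the $j$th reward of each arm is projected onto $[-g(j),g(j)]$ before it is recorded. Regret is still measured with the original means.

\begin{theorem}\label{thm:clip}
On every instance $\nu\in(\LL^1)^k$, clipped DP-TS satisfies
\[
R_n=(1+o(1))\sum_{i:\Delta_i>0}\Psi(n\Delta_i).
\]
\end{theorem}

The proof is in Appendix~\ref{app:clip}.

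\section{Analysis of standard base measures}\label{sec:examples}

We now evaluate the regret for specific priors. Let $k_0$ be the number of suboptimal arms, and assume $k_0\ge1$.

\begin{theorem}\label{thm:examples}
The regret of DP-TS satisfies the following, for every $\alpha>0$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda(x)\sim(x/\tau)^\beta$ as $x\to\infty$, with $\tau,\beta>0$. If $\nu\in(\LL^p)^k$ for $p=\max(2,1+\beta)$, then
\[
R_n\sim k_0\,\beta\tau\Big(\frac{\log n}{1+\beta}\Big)^{1+1/\beta}.
\]
This fails for some instance if $p$ is replaced by any smaller exponent.
\item[(b)] Suppose that $\Lambda(x)\sim\gamma\log x$ with $\gamma>1$. If $\nu\in(\LL^2)^k$, then $R_n=n^{1/(1+\gamma)+o(1)}$.
\item[(c)] Let $f:\mathbb N\to(0,\infty)$ be nondecreasing and unbounded, with $f(n)=o(n^a)$ for all $a>0$. There is a base measure satisfying Corollary~\ref{cor:criterion}(iii) for which $R_n\le(k_0+o(1))f(n)\log n$ on every $\nu\in\B^k$.
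\end{enumerate}
For clipped DP-TS, the three regret estimates hold on every $\nu\in(\LL^1)^k$.
\end{theorem}

A Gaussian base measure of variance $\sigma^2$ has $\beta=2$ and $\tau=\sqrt2\,\sigma$. On every instance with finite third moments it therefore gives
\[
R_n\sim k_0\,\sigma\Big(\frac23\log n\Big)^{3/2}.
\]
The gaps, the reward variances, the prior mean and $\alpha$ have all disappeared. By contrast, a Student base measure gives polynomial regret even on Bernoulli arms.

These limits are not uniform in the instance. Small gaps produce a large term of order $\log n$, which can dominate at practical horizons.

It remains to describe base measures that are bounded above, when their bound is correct. The same tools give the following extension of \cite{riou}.

\begin{theorem}\label{thm:bounded}
Let $b<\infty$, and let $\nu\in(\LL^2)^k$ have all its arms supported in $(-\infty,b]$. For every suboptimal arm $i$, DP-TS satisfies
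\[
\limsup_{n\to\infty}\frac{\E[T_i(n)]}{\log n}\le\frac1{\mathcal K_i},
\qquad
\mathcal K_i=\sup_{\eta\ge0:\ \eta(b-\mu^*)<1}\ \int\log\big(1+\eta(\mu^*-x)\big)\,\nu_i(dx).
\]
\end{theorem}

For rewards in an interval $[b',b]$ and $\mu^*<b$, the number $\mathcal K_i$ is the infimum of the relative entropy $D(\nu_i,F)$ over laws $F$ on that interval with mean above $\mu^*$ \cite{honda10}. Every algorithm consistent over these laws has $\liminf_n\E[T_i(n)]/\log n\ge1/\mathcal K_i$ \cite{burnetas}. So every Dirichlet process prior with the correct upper endpoint is asymptotically optimal on this class. By Theorem~\ref{thm:lower}(a), none of these priors is statistically robust. The proofs for this section are in Appendix~\ref{app:examples}.

\section{Concluding remarks}

We have characterized the Dirichlet process priors that make Thompson sampling statistically robust, and computed the regret they incur. The right tail of the base measure plays the role that a hand-chosen scaling function plays in robust confidence-bound algorithms.

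Two questions remain. We do not know whether some other prior makes \emph{unclipped} Thompson sampling consistent over $\LL^1$; Corollary~\ref{cor:criterion} excludes the Dirichlet processes considered here. It would also be useful to have finite-horizon bounds that describe the passage from the gap-dependent logarithmic regime to the regime governed by $\Psi$.

\appendix

\section{Appendix for Section 2 -- Notation and the tail of the prior}

We draw the successive rewards $X_{i,1},X_{i,2},\dots$ of each arm in advance, and write $\PP_X$ and $\E_X$ for conditioning on all of them. The $\sigma$-field $\F_t$ is generated by all these rewards and by the algorithm's randomness in the first $t$ rounds. Let $\theta_{i,s}$ denote a draw \eqref{eq:draw} based on the first $s$ rewards of arm $i$, and put
\begin{equation}\label{eq:p}
p_{i,s}(y)=\PP_X(\theta_{i,s}>y)=\PP_X\Big(Z-yW+\sum_{j\le s}E_j(X_{i,j}-y)>0\Big).
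\end{equation}
Given $\F_{t-1}$, the draws of round $t$ are independent, and $\theta_i(t)>y$ with probability $p_{i,T_i(t-1)}(y)$. We drop the arm index when it is fixed. Constants $c,C>0$ may change from line to line. They may depend on the instance, the prior and fixed auxiliary parameters, but never on $n$ or $s$.

We use three classical facts.
\begin{itemize}
\item[(F1)] If $U_1,U_2,\dots$ are i.i.d.\ with finite variance, then $\sum_s\PP(|\sum_{j\le s}(U_j-\E U_j)|>\eps s)<\infty$ for every $\eps>0$ \cite{hsu}.
\item[(F2)] A real random variable $S$ with a log-concave density satisfies $\PP(S\le\E S)\ge1/e$ \cite[Lemma~5.4]{lovasz}.
\item[(F3)] Let $U$ be infinitely divisible with L\'evy measure $\Pi$. Let $h\ge0$ be measurable and locally bounded, with $h(u+v)\le h(u)h(v)$. Then $\E h(U)<\infty$ if and only if $\int_{|u|>1}h\,d\Pi<\infty$ \cite[Theorem~25.3]{sato}.
\end{itemize}

The first lemma bounds the probability of a jackpot from below.

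\begin{lemma}\label{lem:jackpot}
For $y\in\R$ and $\rho>1$, there are $c,C$ such that, for all $x>y$ and $z\ge0$,
\[
\PP(Z-yW>z)\ge c\,G([x,\infty))\exp\Big(-\rho\,\frac{z+C}{x-y}\Big).
\]
In particular, if $y<b$ and $\lambda>1/(b-y)$, where $1/\infty=0$, then there is $c_0>0$ with
\begin{equation}\label{eq:jackpot}
\PP(Z-yW>z)\ge c_0e^{-\lambda z}\qquad(z\ge0).
\end{equation}
\end{lemma}

\begin{proof}
We have $Z-yW\ge(x-y)\xi([x,\infty))-\int(y-u)^+\xi(du)$, and the two terms on the right are independent. Choose $C$ so that the integral is at most $C$ with probability at least $1/2$.

Let $a=\min(\alpha,1)G([x,\infty))\le1$; we may assume $a>0$. Gamma laws increase stochastically with the shape, and $\Gamma(a)\le1/a$. So for $w\ge0$,
\[
\PP\big(\xi([x,\infty))>w\big)\ge\int_w^{w+1}\frac{u^{a-1}e^{-u}}{\Gamma(a)}\,du\ge\frac{a\,e^{-w-1}}{w+1}\ge c\,a\,e^{-\rho w}.
\]
Take $w=(z+C)/(x-y)$. For \eqref{eq:jackpot}, fix $x\in(y,b)$ and $\rho>1$ with $\rho/(x-y)\le\lambda$.
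\end{proof}

The next lemma shows that a single jackpot accounts for the tail of $Z$ on the logarithmic scale.

\begin{lemma}\label{lem:tail}
Let $b=\infty$ and $J(z)=\inf_{x>0}\{z/x+\Lambda(x)\}$ for $z\ge0$. Then $-\log q(z)\sim J(z)$ as $z\to\infty$.
\end{lemma}

\begin{proof}
The function $J$ is finite, nonnegative, nondecreasing and concave, and hence subadditive. Splitting the infimum at $x=\sqrt z$, and evaluating it at $x=z$, gives
\begin{equation}\label{eq:J}
\min\{\sqrt z,\Lambda(\sqrt z)\}\le J(z)\le1+\Lambda(z).
\end{equation}
In particular $J(z)\to\infty$. For each $\rho>1$, Lemma~\ref{lem:jackpot} with $y=0$ gives $q(z)\ge ce^{-\rho J(z+C)}\ge c'e^{-\rho J(z)}$.

Now let $0<\rho<1$. The variable $Z_+=\int x^+\xi(dx)\ge Z$ is infinitely divisible. Its L\'evy measure $\Pi$ is the image of $\alpha u^{-1}e^{-u}\,du\,G(dx)$ on $(0,\infty)^2$ under $(u,x)\mapsto ux$. Since $J(ux)\le u+\Lambda(x)$,
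\[
\int_{z>1}e^{\rho J(z)}\,\Pi(dz)\le\alpha\int_{x>0}e^{\rho\Lambda(x)}\Big(\log^+x+\frac1{1-\rho}\Big)G(dx).
\]
For $X\sim G$ we have $\PP(e^{-\Lambda(X)}\le u)\le u$, so $e^{\Lambda(X)}$ has finite moments of all orders below one. Also $\log^+X$ has all moments. H\"older's inequality shows that the integral is finite. Applying (F3) to $h(z)=e^{\rho J(|z|)}$, and then Markov's inequality, gives $q(z)\le Ce^{-\rho J(z)}$. Let $\rho\to1$ in both bounds.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:heavy} -- Regret lower bounds}\label{app:lower}

We first turn a lower bound on $p_{i,s}$ into a lower bound on the number of pulls.

\begin{lemma}\label{lem:wait}
Let $b=\infty$, $\nu\in(\LL^1)^k$ and $y>\mu^*$. Let $h:[0,\infty)\to(0,1]$ be deterministic and nonincreasing, with $\liminf_sp_{i,s}(y)/h(s)\ge1$ almost surely. Define $m_n$ by $\int_0^{m_n}du/h(u)=n$. Then $\liminf_n\E[T_i(n)]/m_n\ge1$.
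\end{lemma}

\begin{proof}
For each arm $l$, almost surely $s^{-1}\sum_{j\le s}X_{l,j}\to\mu_l$ and
\[
s^{-2}\sum_{j\le s}X_{l,j}^2\le\frac{\max_{j\le s}|X_{l,j}|}{s}\cdot\frac{\sum_{j\le s}|X_{l,j}|}{s}\to0.
\]
These are the conditional mean and variance of $s^{-1}\sum_{j\le s}E_jX_{l,j}$. Hence, almost surely,
\begin{equation}\label{eq:lln}
s^{-1}\sum_{j\le s}E_jX_{l,j}\to\mu_l\quad\text{and}\quad\theta_{l,s}\to\mu_l\qquad\text{in $\PP_X$-probability.}
\end{equation}

We claim that every arm is pulled infinitely often. By \eqref{eq:lln}, there is a finite $y'$, depending on the rewards, with $p_{l,s}(y')\le1/2$ for all $l$ and $s$. Suppose that arm $l$ is pulled exactly $s<\infty$ times in total. In every sufficiently late round, its conditional probability of being pulled is at least $2^{-k}p_{l,s}(y')$, which is positive by \eqref{eq:jackpot}. The conditional Borel--Cantelli lemma shows that this case has probability zero.

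Let $\pi_t=\PP(I_t=i\mid\F_{t-1})$. Then
\[
\pi_t\ge p_{i,T_i(t-1)}(y)\prod_{l\ne i}\big(1-p_{l,T_l(t-1)}(y)\big).
\]
The product tends to one by the claim and \eqref{eq:lln}. Therefore
\begin{equation}\label{eq:hazard}
\liminf_n\frac1n\sum_{t\le n}\frac{\pi_t}{h(T_i(t-1))}\ge1\qquad\text{almost surely.}
\end{equation}

Fix $\delta\in(0,1)$ and let $m=\lfloor(1-\delta)m_n\rfloor$. Since $1/h$ is nondecreasing,
\[
\sum_{0\le s<m}\frac1{h(s)}\le(1-\delta)n,\qquad\frac1{h(m)}\le\frac n{\delta m_n}.
\]
Put $w_t=\one\{T_i(t-1)<m\}/h(T_i(t-1))$ and $M_n=\sum_{t\le n}w_t(\pi_t-\one\{I_t=i\})$. This is a sum of martingale differences, so
\[
\E M_n^2\le\E\sum_{t\le n}w_t^2\one\{I_t=i\}\le\sum_{0\le s<m}\frac1{h(s)^2}\le\frac{n^2}{\delta m_n}=o(n^2).
\]
On the event $\{T_i(n)<m\}$ we have $M_n\ge\sum_{t\le n}\pi_t/h(T_i(t-1))-(1-\delta)n$. By \eqref{eq:hazard} and Chebyshev's inequality, this event has probability tending to zero. Thus $\E[T_i(n)]\ge(1-o(1))m$, and $\delta$ is arbitrary.
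\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let arm $k$ always pay $b+2$, and let the other arms always pay $b+1$. Arm $1$ is pulled first with probability $1/k$. The draw of an unpulled arm is at most $b$. After $s\ge1$ pulls, the draw of arm $1$ fails to exceed $b$ with probability
\[
u_s=\PP(E_1+\dots+E_s\le bW-Z)<1.
\]
The partial sums of the $E_j$ form a unit-rate Poisson process, so $\sum_su_s=\E[bW-Z]<\infty$. Arm $1$ is therefore pulled in every round with probability at least $k^{-1}\prod_s(1-u_s)>0$.

(b) By \eqref{eq:jackpot}, for every $\lambda>0$ we have $q(z)\ge c_0e^{-\lambda z}$, and so $\Phi(z)\le Ce^{\lambda z}$. Hence $\Psi(n)/\log n\to\infty$.

Fix $\eps>0$, and put $y=\mu^*+\eps$ and $a=\Delta_i+2\eps$. The tail of $W$ decays exponentially, while $q$ decays more slowly than every exponential. Thus
\[
\PP\big(Z-yW>(a-\eps/2)s\big)\ge q(as)-\PP(|y|W>\eps s/2)=(1-o(1))\,q(as).
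\]
The sum $\sum_{j\le s}E_j(X_{i,j}-y)$ is independent of $(Z,W)$. By \eqref{eq:lln} and $\mu_i-y=-a+\eps$, it exceeds $-(a-\eps/2)s$ with $\PP_X$-probability tending to one. So Lemma~\ref{lem:wait} applies with $h(s)=q(as)$. For this $h$ we have $m_n=\Psi(an)/a\ge\Psi(n\Delta_i)/a$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
(a) Let $P$ satisfy $\PP(P>x)=x^{-\gamma}$ for $x\ge1$. Arm $1$ pays $1+\E P-P$, which has mean one and is at most $\E P$. All other arms pay zero. The draw of arm $2$ is positive with probability $q(0)>0$, whatever its number of pulls.

Let $K=2(\E|Z|+\E P)$. Let $F_n$ be the event that $X_{1,j^*}<-Kn$ for some $j^*\le n/2$. Then $\PP(F_n)\ge cn^{1-\gamma}$ for large $n$. On $F_n$, and for $n/2\le s\le n$, we have $\theta_{1,s}<0$ whenever
\[
E_{j^*}\ge1\qquad\text{and}\qquad|Z|+\sum_{j\le s}E_jX_{1,j}^+<Kn.
\]
These two events are $\PP_X$-independent, since $X_{1,j^*}^+=0$. The second has probability at least $1/2$ by Markov's inequality. So, on $F_n$, each round $t\le n$ with $T_1(t-1)\ge n/2$ has conditional probability at least $c_1=q(0)/(2e)$ of a suboptimal pull.

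Let $N'$ count these rounds, and let $N=n-T_1(n)$. At most $n/2+1$ of the other rounds pull arm $1$, so $N+N'\ge n/2-1$. On $F_n$ we have $\E_XN\ge c_1\E_XN'$, and hence $\E_XN\ge cn$ for large $n$. Thus $R_n=\E N\ge cn^{2-\gamma}$.

(b) Fix $\gamma'>\gamma$ and $y=\mu^*+1$, and consider arm $i$. For large $s$,
\[
\PP\Big(\max_{j\le s}X_j\le y+s^{1/\gamma'}\Big)\le\exp(-cs^{1-\gamma/\gamma'}).
\]
This is summable. So almost surely, for all large $s$, some $j^*\le s$ has $X_{j^*}-y>s^{1/\gamma'}$.

Take $K>\E(y-X_1)^+$. As in \eqref{eq:lln}, the event $Z-yW-\sum_{j\le s}E_j(y-X_j)^+>-Ks$ has $\PP_X$-probability tending to one. Independently, $E_{j^*}(X_{j^*}-y)>Ks$ with probability at least $h(s)=\exp(-Ks^{1-1/\gamma'})$. Together they imply $\theta_{i,s}>y$. Lemma~\ref{lem:wait} applies with this $h$, and $n\le m_n/h(m_n)$ gives $m_n\ge c(\log n)^{\gamma'/(\gamma'-1)}$. Let $\gamma'\downarrow\gamma$.
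\end{proof}

\section{Proof of Theorem \ref{thm:upper} -- Regret upper bound for DP-TS}\label{app:upper}

\subsection{The optimal arm}

This subsection allows both $b<\infty$ and $b=\infty$. The function $L$ below is the dual objective of Honda and Takemura \cite{honda10}. Related lower bounds for Dirichlet-weighted sums appear in \cite{riou,baudry21,belomestny}. We need one that is uniform in the sample size and allows arbitrarily large $Y_j$.

\begin{lemma}\label{lem:anti}
Let $\lambda,d>0$ with $\lambda d<1$, and let $Y_1,\dots,Y_s\ge-d$ be real numbers. Put
\[
S=\sum_{j\le s}E_jY_j,\qquad L(\eta)=\sum_{j\le s}\log(1+\eta Y_j),\qquad L^*=\max_{0\le\eta\le\lambda}L(\eta).
\]
Then
\[
\E e^{-\lambda S^+}\ge\frac1{10}\exp\Big(-L^*-\frac{\sqrt{8L^*}}{1-\lambda d}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that some $Y_j$ is nonzero. Let $\eta$ attain the maximum, and define the probability measure $\tilde\PP$ by $d\tilde\PP/d\PP=e^{L^*-\eta S}$. Under $\tilde\PP$, the $E_j$ are independent exponential variables with rates $1+\eta Y_j$. So $S$ has a log-concave density, with mean and variance
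\[
m=L'(\eta),\qquad v=\sum_j\frac{Y_j^2}{(1+\eta Y_j)^2}.
\]
Moreover, $\E e^{-\lambda S^+}=e^{-L^*}\tilde\E e^{\eta S-\lambda S^+}$.

\textbf{Case 1:} $\eta=\lambda$. Then $m\ge0$, so $\eta S-\lambda S^+=-\eta S^-\ge-\eta|S-m|$. By Chebyshev's inequality, $|S-m|\le2\sqrt v$ with $\tilde\PP$-probability at least $3/4$.

\textbf{Case 2:} $\eta<\lambda$. Then $m\le0$ and $\eta m=0$. On $\{S\le m\}$ we have $\eta S-\lambda S^+=-\eta|S-m|$. By (F2) and Chebyshev's inequality, $m-2\sqrt v\le S\le m$ with $\tilde\PP$-probability at least $1/e-1/4>1/10$.

In both cases $\eta m\ge0$ and $\E e^{-\lambda S^+}\ge\frac1{10}\exp(-L^*-2\eta\sqrt v)$. It remains to bound $\eta^2v$. Let $u_j=\eta Y_j/(1+\eta Y_j)$, so that $0<1-u_j\le1/(1-\lambda d)$. The function $u\mapsto-\log(1-u)-u$ and its derivative vanish at zero. Its second derivative is at least $(1-\lambda d)^2$ between $0$ and $u_j$. Hence
\[
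L^*\ge L^*-\eta m=\sum_j\big(-\log(1-u_j)-u_j\big)\ge\tfrac12(1-\lambda d)^2\eta^2v.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
Consider an arm with i.i.d.\ rewards $X_j$ of finite variance, and let $y<\E\min(X_1,b)$. Then, with $p_s=p_s(y)$,
\[
\sum_{s\ge0}\E\Big[\frac{1-p_s}{p_s}\Big]<\infty.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A pointwise bound.} Choose $x_0\in(y,b)$ with $\E\min(X_1,x_0)>y$. Put
\[
Y_j=y-\min(X_j,x_0),\qquad d=x_0-y,\qquad\eps=-\E Y_1>0,
\]
and fix $\lambda$ with $1/(b-y)<\lambda<1/d$. Let $S_s=\sum_{j\le s}E_jY_j$ and
\[
f_s(\eta)=\prod_{j\le s}(1+\eta Y_j),\qquad A_s=\max_{0\le\eta\le\lambda}f_s(\eta)\ge1.
\]
By \eqref{eq:p} and \eqref{eq:jackpot}, $p_s\ge\PP_X(Z-yW>S_s)\ge c_0\,\E_Xe^{-\lambda S_s^+}$. Lemma~\ref{lem:anti} gives
\begin{equation}\label{eq:invp}
1/p_s\le CA_s\exp\big(C\sqrt{\log A_s}\big).
\end{equation}
For any fixed $\rho>1$, the right side is at most $C_\rho A_s^\rho$. Therefore
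\begin{equation}\label{eq:split}
\frac{1-p_s}{p_s}\le C_\rho(1-p_s)+C_\rho A_s^\rho\one\{A_s>1\}.
\end{equation}
For the first term,
\begin{equation}\label{eq:first}
\E[1-p_s]\le\PP(Z-yW\le-\eps s/2)+\PP(S_s>-\eps s/2).
\end{equation}
This is summable, because $Z-yW$ is integrable and (F1) applies to the variables $E_jY_j$.

\textbf{Step 2: A uniform moment bound.} The map $r\mapsto\E(1+\lambda Y_1)^r$ is continuous on $[1,2]$, and equals $1-\lambda\eps$ at $r=1$. So we can choose $\rho>1$ with $\rho^3<2$ such that it is at most $1-\lambda\eps/2$ on $[1,\rho^3]$. By convexity in $\eta$, we get $\E(1+\eta Y_1)^r\le1-\eta\eps/2$ for these $r$ and for $0\le\eta\le\lambda$. Thus
\begin{equation}\label{eq:moment}
\E f_s(\eta)^r\le e^{-\eps\eta s/2}\qquad(0\le\eta\le\lambda,\ 1\le r\le\rho^3).
\end{equation}
Let $B_s=\max_{0\le\eta\le\lambda}(1+\eta s)f_s(\eta)\ge A_s$. We claim that
\begin{equation}\label{eq:B}
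\sup_s\E B_s^{\rho^2}<\infty.
\end{equation}
We have $B_0=1$, so let $s\ge1$. For $\eta\le1/s$, the quantity being maximized is at most $2\prod_{j\le s}(1+Y_j^+/s)$. Its second moment is at most $4\exp(2\E Y_1^++\E Y_1^2)$.

Any $\eta\in(1/s,\lambda]$ lies in an interval $[\eta_l,\rho\eta_l]$, where $\eta_l=\lambda\rho^{-l}$, $l\ge1$ and $\rho\eta_ls>1$. The function $\log f_s$ is concave and vanishes at zero, so $\log f_s(\eta)\le(\eta/\eta_l)\log f_s(\eta_l)$. Hence
\[
f_s(\eta)^{\rho^2}\le f_s(\eta_l)^{\rho^2}+f_s(\eta_l)^{\rho^3}.
\]
By \eqref{eq:moment}, these values of $\eta$ contribute at most
\[
\sum_{l:\ \rho\eta_ls>1}2(1+\rho\eta_ls)^2e^{-\eps\eta_ls/2}
\]
to $\E B_s^{\rho^2}$. The numbers $\eta_ls$ in this sum form a geometric progression with ratio $1/\rho$, and all exceed $1/\rho$. So the sum is bounded uniformly in $s$, which proves \eqref{eq:B}.

\textbf{Step 3: Summation.} Each term $\E[A_s^\rho\one\{A_s>1\}]$ is finite by \eqref{eq:B}, so we need only consider large $s$. Since $f_s(\eta)\le\exp(\eta\sum_jY_j)$, the event $A_s>1$ implies $\sum_{j\le s}Y_j>0$. As in \cite{fuk}, we split according to whether some summand is large. Put
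\[
K=\frac{4\rho}{\eps(\rho-1)},\qquad\kappa=\min\Big(\frac12,\frac1{2K}\Big),\qquad F_s=\Big\{\sum_{j\le s}Y_j>0,\ \max_{j\le s}Y_j\le\kappa s\Big\}.
\]
Let $\zeta=K(\log s)/s$. From $e^u\le1+u+u^2e^{u^+}/2$ we get, for large $s$,
\[
\E e^{\zeta\min(Y_1,\kappa s)}\le1-\zeta\eps+\tfrac12\zeta^2\sqrt s\,\E Y_1^2\le e^{-\zeta\eps/2}.
\]
Hence $\PP(F_s)\le s^{-2\rho/(\rho-1)}$. H\"older's inequality and \eqref{eq:B} give
\[
\E[A_s^\rho\one_{F_s}]\le\big(\E A_s^{\rho^2}\big)^{1/\rho}\,\PP(F_s)^{1-1/\rho}\le Cs^{-2}.
\]

If instead $Y_s>\kappa s$ and $s\ge2$, then $1+\eta Y_s\le\frac{Y_s}{\kappa s}(1+\eta(s-1))$. So $A_s\le B_{s-1}Y_s/(\kappa s)$. By symmetry, independence and \eqref{eq:B},
\[
\E\Big[A_s^\rho\one\Big\{\max_{j\le s}Y_j>\kappa s\Big\}\Big]\le Cs^{1-\rho}\,\E\big[(Y_1^+)^\rho\one\{Y_1>\kappa s\}\big].
\]
Since $\sum_{1\le s<u}s^{1-\rho}\le u^{2-\rho}/(2-\rho)$, the sum of these bounds over $s$ is at most $C\,\E Y_1^2<\infty$. Both terms in \eqref{eq:split} are therefore summable in expectation.
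\end{proof}

The next step is the argument of Agrawal and Goyal \cite{agrawal}. Let $U(y)$ be the total number of rounds $t\ge1$ with $\max_l\theta_l(t)\le y$.

\begin{lemma}\label{lem:low}
If some arm satisfies the conclusion of Lemma~\ref{lem:sum} at level $y$, then $\E U(y)<\infty$.
\end{lemma}

\begin{proof}
Call this arm $1$. Put $P_t=p_{1,T_1(t-1)}(y)$ and $Q_t=\PP(\max_{l\ne1}\theta_l(t)\le y\mid\F_{t-1})$. Round $t$ is counted in $U(y)$ with conditional probability $(1-P_t)Q_t$, while $\PP(I_t=1\mid\F_{t-1})\ge P_tQ_t$. Hence
\[
\E U(y)\le\E\sum_t\frac{1-P_t}{P_t}\one\{I_t=1\}\le\sum_{s\ge0}\E\Big[\frac{1-p_{1,s}(y)}{p_{1,s}(y)}\Big].\qedhere
\]
\end{proof}

\subsection{The suboptimal arms}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\eps\in(0,\Delta_i/2)$ so that $a=\Delta_i-2\eps$ satisfies $\Delta_i/a\le1+\delta$. Put $y=\mu^*-\eps$, so that $\mu_i-y=-a-\eps$. Define
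\[
D_s=-yW+\sum_{j\le s}E_j(X_{i,j}-y).
\]
Let $Z^t$ and $D^t$ be the values of $Z$ and $D_{T_i(t-1)}$ in the draw of arm $i$ in round $t$. Then $\theta_i(t)>y$ if and only if $Z^t+D^t>0$. If arm $i$ is pulled with $\theta_i(t)\le y$, all draws are at most $y$. Hence
\[
T_i(n)\le U(y)+N+N',
\]
where
\begin{align*}
N&=\#\{t\le n:\ I_t=i,\ Z^t>aT_i(t-1)\},\\
N'&=\#\{t\le n:\ I_t=i,\ D^t>-aT_i(t-1)\}.
\end{align*}
Lemmas~\ref{lem:sum} and~\ref{lem:low}, applied to an optimal arm, give $\E U(y)<\infty$.

\textbf{Pulls caused by the prior.} The sum
\[
\sum_{t\le n}\frac{\one\{Z^t>aT_i(t-1)\}}{q(aT_i(t-1))}
\]
has expectation $n$. The rounds counted by $N$ have distinct values of $T_i(t-1)$, and $1/q$ is nondecreasing. So the sum is at least $\sum_{0\le s<N}1/q(as)\ge\Phi(a(N-1)^+)/a$. Jensen's inequality yields
\[
\E N\le1+\Psi(an)/a\le1+\Psi(n\Delta_i)/a.
\]

\textbf{Pulls caused by the data.} Let $r_s=\PP_X(D_s>-as)$ and $m=16\eps^{-1}(x_n-y)\log n$, which is positive for large $n$. Each value of $T_i(t-1)$ accounts for at most one pull. Rounds with $r_{T_i(t-1)}\le1/n$ contribute at most one to $\E N'$ in total. Therefore
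\begin{equation}\label{eq:Nprime}
\E N'\le m+2+\sum_{m<s<n}\PP(r_s>1/n).
\end{equation}

For $K>0$, put $H_j=\max(X_{i,j}-y,-K)$ and $H_j'=H_j+H_j\one\{H_j>K\}$. As $K\to\infty$, $\E H_1'\to-a-\eps$. Fix $K$ with $\E H_1'<-a-\eps/2$. For $s>m$, set
\[
\eta=\frac{8\log n}{\eps s}<\frac1{2(x_n-y)}.
\]
Thus $\eta\to0$ as $n\to\infty$, uniformly in $s>m$. Suppose that
\begin{equation}\label{eq:good}
\sum_{j\le s}H_j'\le-(a+\eps/2)s\qquad\text{and}\qquad\max_{j\le s}(X_{i,j}-y)\le\frac1{2\eta}.
\end{equation}
For large $n$, we then have $|\eta H_j|\le1/2$. Since $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, it follows that $-\log(1-\eta H_j)\le\eta H_j'+\eta^2K^2$. Chernoff's bound gives, for large $n$,
\[
r_s\le\frac{e^{\eta as}}{(1+\eta y)^{\alpha}}\prod_{j\le s}\frac1{1-\eta H_j}\le2\exp\Big(-\frac{\eta\eps s}2+\eta^2K^2s\Big)\le2e^{-\eta\eps s/4}=\frac2{n^2}\le\frac1n.
\]

So $r_s>1/n$ requires one of the conditions in \eqref{eq:good} to fail. By (F1), the failure probabilities of the first have a finite sum that does not depend on $n$. For the second, put $V=16\eps^{-1}(X-y)\log n$. Its failure probabilities sum to at most
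\[
\sum_{s>m}s\,\PP(V>s)\le\E\big[V^2\one\{V>m\}\big]\le C(\log n)^2\,\E\big[X^2\one\{X>x_n\}\big].
\]
Combining the bounds on $U(y)$, $N$ and $N'$ proves \eqref{eq:upper}.

\textbf{Consequences.} Let $\nu\in(\LL^p)^k$ with $p\ge2$. Take $x_n=\delta'(\log n)^{1/(p-1)}$ with $\delta'>0$. Then $\E[X^2\one\{X>x_n\}]=o(x_n^{2-p})$. The last two terms of \eqref{eq:upper} are at most $(C\delta'+o(1))(\log n)^{p/(p-1)}$, where the constant $C$ obtained above does not depend on $\delta'$. Since $\delta'$ and $\delta$ are arbitrary, this and Theorem~\ref{thm:lower}(b) prove \eqref{eq:main}.

If $\nu\in\B^k$, take $x_n\to\infty$ with $x_n\log n=o(\Psi(n))$. The last term of \eqref{eq:upper} is then eventually zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criterion}]
Suppose that $b=\infty$. For $z\ge1$,
\begin{equation}\label{eq:Phi}
\max\Big\{\frac1{q(z-1)},\ \frac{z}{2q(z/2)}\Big\}\le\Phi(z)\le\frac z{q(z)}.
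\end{equation}
The moment condition in (iii) is equivalent to $\Lambda(z)/\log z\to\infty$. By \eqref{eq:J}, this is equivalent to $J(z)/\log z\to\infty$. By Lemma~\ref{lem:tail} and \eqref{eq:Phi}, that in turn is equivalent to $\log\Phi(z)/\log z\to\infty$, which says that $\Psi(n)=o(n^a)$ for all $a>0$.

Hence (iii) implies (ii) by \eqref{eq:main}, and (i) implies (iii) by Theorem~\ref{thm:lower}. Clearly (ii) implies (i). The last assertion follows from Theorem~\ref{thm:lower}(a) if $b<\infty$, and from Theorem~\ref{thm:heavy}(a) with $\gamma\in(p,2)$ if $b=\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:clip} -- Regret of clipped DP-TS}\label{app:clip}

Let $\tilde X_j$ be the clipped version of the $j$th reward $X_j$ of an arm. In this appendix, all posterior draws use the $\tilde X_j$.

\textbf{Lower bound.} For every $K>0$, we have $|X_j-\tilde X_j|\le(|X_j|-K)^+$ for all large $j$. By the strong law, $s^{-1}\sum_{j\le s}|X_j-\tilde X_j|\to0$ almost surely. Also $|\tilde X_j|\le|X_j|$. So \eqref{eq:lln} remains true. The proofs of Lemma~\ref{lem:wait} and Theorem~\ref{thm:lower}(b) use nothing else about the rewards, and apply unchanged.

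\textbf{The optimal arm.} Fix $y<\mu^*$. Choose $x_0$, $d$, $\eps$ and $\lambda$ from the unclipped law, as in Step~1 of Lemma~\ref{lem:sum}; this needs only a finite mean. Now put $Y_j=y-\min(\tilde X_j,x_0)$. These variables are independent, satisfy $-d\le Y_j\le Cj^{1/10}$, and have $\E Y_j\to-\eps$. The bounds \eqref{eq:invp} and \eqref{eq:first} still hold.

The fourth central moment of $S_s$ is $O(s^{2+4/10})$, and $\E S_s/s\to-\eps$. So $\PP(S_s>-\eps s/2)=O(s^{-8/5})$, and $\sum_s\E[1-p_s]<\infty$.

For large $s$, Hoeffding's inequality gives
\[
\PP(A_s>1)\le\PP\Big(\sum_{j\le s}Y_j>0\Big)\le\exp(-cs^{4/5}).
\]
For $\eta\le s^{-1/3}$ we have $f_s(\eta)\le\exp(Cs^{23/30})$. For $s^{-1/3}\le\eta\le\lambda$ we have
\[
\E f_s(\eta)\le\exp\Big(\eta\sum_{j\le s}\E Y_j\Big)\le\exp(-\eps s^{2/3}/2).
\]
On $[0,\lambda]$, the derivative of $\log f_s$ is at most $Cs^2$ in absolute value. So the maximum of $f_s$ over $[s^{-1/3},\lambda]$ is at most a constant times its sum over a grid of $O(s^2)$ points in that interval. Since $23/30<4/5$, these estimates give
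\[
\E[A_s\one\{A_s>1\}]\le\exp(-cs^{2/3})
\]
for large $s$. Finally, $\log A_s\le Cs\log(s+2)$. By \eqref{eq:invp},
\[
\E\Big[\frac{1-p_s}{p_s}\Big]\le C\,\E[1-p_s]+C\exp\big(C\sqrt{s\log(s+2)}\big)\,\E[A_s\one\{A_s>1\}].
\]
This is summable, and Lemma~\ref{lem:low} gives $\E U(y)<\infty$.

\textbf{The suboptimal arms.} Follow the proof of Theorem~\ref{thm:upper} with $x_n=g(n)$. The bound on $\E N$ and \eqref{eq:Nprime} are unchanged. Choose $K$ from the unclipped law, which again needs only a finite mean, and then define $H_j$ and $H_j'$ from the clipped rewards. The conditions \eqref{eq:good} still imply $r_s\le1/n$.

For $m<s<n$, the second condition always holds, because $\tilde X_j\le g(n)$. The $H_j'$ are independent, satisfy $|H_j'|\le Cj^{1/10}$, and have means converging to a limit below $-a-\eps/2$. By Hoeffding's inequality, the failure probabilities of the first condition are summable. Therefore
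\[
\Delta_i\,\E[T_i(n)]\le(1+\delta)\Psi(n\Delta_i)+Cg(n)\log n
\]
for large $n$. The last term is $o(\Psi(n))$ by \eqref{eq:g}, and $\delta$ is arbitrary. \qed

\section{Proofs of Theorems \ref{thm:examples} and \ref{thm:bounded} -- Standard base measures}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(a) The minimum of $z/x+(x/\tau)^\beta$ over $x>0$ is $(1+\beta)(z/(\beta\tau))^{\beta/(1+\beta)}$. Bounded values of $x$ cost at least order $z$ in the definition of $J$, so they do not affect its asymptotics. Lemma~\ref{lem:tail} and \eqref{eq:Phi} give
\[
\log\Phi(z)\sim J(z)\sim(1+\beta)\Big(\frac z{\beta\tau}\Big)^{\beta/(1+\beta)}.
\]
Hence $\Psi(n\Delta)\sim\beta\tau(\log n/(1+\beta))^{1+1/\beta}$ for each $\Delta>0$. For $p\ge1+\beta$ we have $p/(p-1)\le1+1/\beta$, so \eqref{eq:main} gives the formula.

If $p<2$, the formula fails by Theorem~\ref{thm:heavy}(a). If $2\le p<1+\beta$, take a suboptimal Pareto arm with tail index $\gamma\in(p,1+\beta)$, and let the other arms be deterministic. Since $\gamma/(\gamma-1)>1+1/\beta$, the formula fails by Theorem~\ref{thm:heavy}(b).

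(b) If $x\le z/(\log z)^2$, then $z/x\ge(\log z)^2$. Otherwise $\Lambda(x)\ge(\gamma-o(1))\log z$. With \eqref{eq:J}, this shows that $J(z)\sim\gamma\log z$. Lemma~\ref{lem:tail} and \eqref{eq:Phi} give $\log\Phi(z)\sim(1+\gamma)\log z$. Now apply \eqref{eq:main}.

(c) Let $N$ be a positive integer variable with $\PP(N\ge j)=j^{-2}$, and let $G$ be the law of $f(N)/2$. This law is unbounded above and has all moments. Put $z=f(n)\log n$. If $x>f(n)/2$, then $\Lambda(x)\ge2\log n$. Otherwise $z/x\ge2\log n$. So $J(z)\ge2\log n$, and
\[
\Phi(z+1)\ge1/q(z)\ge n^{2-o(1)}.
\]
Hence $\Psi(n\Delta)\le f(n)\log n+1$ for each $\Delta>0$ and all large $n$. Apply the bounded case of Theorem~\ref{thm:upper}.

For clipped DP-TS, use the same evaluations of $\Psi$ in Theorem~\ref{thm:clip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Write $\ell(\eta,y)=\int\log(1+\eta(y-x))\,\nu_i(dx)$. The derivative of $\ell(\cdot,\mu^*)$ at zero is $\Delta_i$, so $\mathcal K_i>0$. Fix $\eta>0$ with $\eta(b-\mu^*)<1$ and $\ell(\eta,\mu^*)>0$. Take $y<\mu^*$ so close to $\mu^*$ that $\eta(b-y)<1$ and $\ell(\eta,y)>0$.

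The rewards are at most $b$, so Lemmas~\ref{lem:sum} and~\ref{lem:low} give $\E U(y)<\infty$. Counting pulls as in \eqref{eq:Nprime},
\[
\E[T_i(n)]\le\E U(y)+1+\sum_{s\ge0}\PP\big(p_{i,s}(y)>1/n\big).
\]
Since $Z-yW\le(b-y)W$, Chernoff's bound gives
\[
p_{i,s}(y)\le\big(1-\eta(b-y)\big)^{-\alpha}\exp\Big(-\sum_{j\le s}\log\big(1+\eta(y-X_{i,j})\big)\Big).
\]
The summands are i.i.d., with mean $\ell(\eta,y)$ and finite variance. Fix $0<\ell'<\ell(\eta,y)$. For $s\ge(\log n+C)/\ell'$, the event $p_{i,s}(y)>1/n$ forces their sum to be below $\ell's$. By (F1),
\[
\E[T_i(n)]\le\frac{\log n}{\ell'}+O(1).
\]
Let $\ell'\uparrow\ell(\eta,y)$, then let $y\uparrow\mu^*$ using monotone convergence, and finally take the supremum over $\eta$.
\end{proof}

\end{document}
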